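# A SHORT PROOF OF THE INTEGER MULTIFLOW AND MULTICUT THEOREM FOR TWO-SIDED UNIFORM GRID GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Bentz, Costa and Roupin. The theorem concerns rectilinear grids with a uniform capacity $c\ge 2$, in which the terminals hang from distinct ends of the columns. It says that the maximum integer multiflow equals the minimum multicut, except in an explicit family of instances where the gap is one. The original proof combines three routing theorems with an analysis of the cuts of the grid and of six cases. The proof given here assumes no routing theorem: it starts from the straight lines of the grid and exchanges the tails of paths that meet. The same tools also settle the case $c=1$.

**Keywords:** integer multiflow, multicut, grid graph, uncrossing.

## 1 Introduction

### 1.1 Multiflows and multicuts in two-sided grids

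We consider two optimization problems on a rectilinear grid $G$ with $m$ horizontal lines and $n$ columns, in which every edge has the same integer capacity $c\ge1$. We are given a set $\mathcal N$ of $K$ *nets*, that is, pairs $(s_k,t_k)$ of terminals. The grid is *two-sided*: each terminal hangs by its own edge, also of capacity $c$, from the upper or lower end of a column, and no column end carries two terminals.

The *maximum integer multiflow problem* (MaxIMFUG) asks for a largest family of paths, repetitions allowed, such that each path joins the two terminals of a net and no edge is used more than $c$ times. For $c=1$ it is the *maximum edge disjoint paths problem* (MaxEDP). The *minimum multicut problem* (MinMCUG) asks for a set of edges of least total capacity that meets every path joining the two terminals of a net.

Okamura and Seymour [7] prove that the cut condition suffices for integer routing in eulerian planar instances whose terminals lie on one face. Frank characterizes the two-sided grids in which all the nets can be joined by edge disjoint paths [4], and reduces certain non-eulerian instances to eulerian ones by a pairing lemma [5]. Using these three results, Bentz, Costa and Roupin [1] solve MaxIMFUG and MinMCUG in two-sided grids. Their main result [1, theorem 5], restated below as theorem 1, gives the exact optimum of MaxIMFUG for $c\ge2$. Its proof also needs a study of arbitrary cuts in grids with modified capacities [1, appendix A], and four lemmas covering six cases [1, appendix B]. We know of no other proof.

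The proof below assumes none of the three routing results, and it is shorter for two reasons. First, the demands are compared with the straight lines of the grid, so only intervals of the boundary have to be examined. Second, an overload of one unit is impossible by parity. One fixed rule for pairing the odd vertices then covers every set of nets that is not a permutation of the columns, wherever the saturated cuts and the free column ends may be.

Several ingredients are borrowed.

- Lemma 1 is a consequence of [7]. Its combinatorial content appears in the work of Chen, Pylyavskyy and Tan [3, lemma 10], and is close to Lam's description of the uncrossing order on matchings [6, theorem 4.16]. We prove it in full, on the pattern of the usual proof of the rank criterion for the Bruhat order [2, chapter 2].
- The reduction to horizontal and vertical cuts, and the use of extra nets to correct parities, go back to Frank [4, 5].
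- The linear program of lemma 3 is that of [1]. The two constructions in lemma 5 are adapted from [1, lemmas 9 and 10].

### 1.2 Working with ports

Attach a pendant vertex, called a *port*, to each end of each column and of each line, by an edge of capacity $c$. Column $j$ has a *top port* $T_j$ and a *bottom port* $B_j$. Line $i$ has two *side ports*, $L_i$ on the left and $R_i$ on the right. Columns are numbered from the left and lines from the top. The terminals are $2K$ distinct top or bottom ports, so $K\le n$. The other ports are dead ends and affect neither problem.

The set $Z$ of ports has the clockwise order
$$T_1,\dots,T_n,\;R_1,\dots,R_m,\;B_n,\dots,B_1,\;L_m,\dots,L_1 .$$
An *arc* is a set of cyclically consecutive ports, possibly empty.

A *demand graph* is a multigraph on $Z$. Its edges are called *chords*; loops are allowed and count twice in the degree. A demand graph is *routable* if each chord can be given a walk between its ends so that no edge of the grid is traversed more than $c$ times in all. The walks can always be shortened to paths. A set $S$ of nets is a demand graph, and $cS$ consists of $c$ copies of each net of $S$.

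For $1\le j<n$, the *vertical strip* $v_j$ consists of the $m$ edges between columns $j$ and $j+1$. For $1\le i<m$, the *horizontal strip* $h_i$ consists of the $n$ edges between lines $i$ and $i+1$. Each strip splits $Z$ into two arcs, and a chord *crosses* the strip if it has one end in each.

The *density* of a demand graph is the largest number of its chords that cross one vertical strip (zero if $n=1$). We write $d$ for the density of $\mathcal N$, and $K^*$ for the largest size of a subset of $\mathcal N$ of density at most $m$. Thus $K^*=K$ when $d\le m$.

### 1.3 Organization of the paper

Section 2 gives a routing criterion, the pairing rule and an upper bound. Section 3 proves the main theorem and deduces the value of the minimum multicut. These two sections, with the proof of lemma 1 in appendix A, contain the whole argument. Sections 4 and 5 are complements on the case $c=1$ and on computation.

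## 2 Preliminary results

### 2.1 A routing criterion

For a demand graph $H$ and $I\subseteq Z$, let $\delta_H(I)$ be the number of chords with exactly one end in $I$, and $e_H(I)$ the number with both ends in $I$. The degrees in $I$ add up to $\delta_H(I)+2e_H(I)$. Hence, if $A$ and $H$ have the same degree at every port,
$$\delta_A(I)-\delta_H(I)=2\big(e_H(I)-e_A(I)\big). \tag{1}$$

**Lemma 1.** *Let $A$ and $H$ be demand graphs with the same degree at every port, such that $\delta_H(I)\le\delta_A(I)$ for every arc $I$. If $A$ is routable, then so is $H$.*

The proof is in appendix A. We apply the lemma to the straight lines of the grid.

**Lemma 2.** *Let $0\le b\le c$. Let $H$ be a demand graph with degree $c$ at the top and bottom ports and degree $b$ at the side ports. If at most $mb+1$ chords cross each vertical strip and at most $nc+1$ chords cross each horizontal strip, then $H$ is routable.*

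*Proof.* Let $A$ consist of $c$ copies of each chord $T_jB_j$ and $b$ copies of each chord $L_iR_i$. It has the same degrees as $H$, and it is routable along the columns and lines. Exactly $mb$ of its chords cross each vertical strip, and exactly $nc$ cross each horizontal strip. By (1), the corresponding numbers for $H$ have the same parities, so they are at most $mb$ and $nc$.

We check that $\delta_H(I)\le\delta_A(I)$ for every arc $I$. We may replace $I$ by its complement. If $I$ does not contain both ports of any column or line, then $e_A(I)=0$ and (1) gives the inequality.

So assume that $I$ and its complement each contain both ports of some column or line. The ports of a column alternate with those of a line, so we have two columns or two lines. With two columns, up to complementation,
$$I=\{L_1,\dots,L_m\}\cup\{T_1,\dots,T_j\}\cup\{B_1,\dots,B_{j'}\}$$
for some $1\le j,j'<n$. This arc differs from the arc to the left of $v_j$ by $|j-j'|$ ports of degree $c$. Therefore
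$$\delta_H(I)\le mb+c\,|j-j'|=\delta_A(I).$$
The case of two lines is the same, with $(m,b)$ and $(n,c)$ exchanged. Lemma 1 now applies. $\square$

### 2.2 Completing a demand graph

Consider a demand graph with all degrees at most $c$. Call a port *odd* if $c$ minus its degree is odd. There is an even number of odd ports, since $|Z|$ is even.

Given a linear order on $Z$, join the first odd port to the second, the third to the fourth, and so on, by new *virtual chords*. Then add loops until every degree is $c$. We call the result the *completion* along that order. By construction,
$$\text{at most one virtual chord leaves any initial or final segment of the order.} \tag{2}$$

The *standard order* is
$$L_1,\dots,L_m,\;T_1,B_1,\;T_2,B_2,\;\dots,\;T_n,B_n,\;R_m,\dots,R_1 .$$
The ports to the left of $v_j$ form an initial segment. The side ports above $h_i$ form an initial segment together with a final segment. So (2) gives, for the standard order:

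- **(a)** at most one virtual chord crosses $v_j$;
- **(b)** at most two virtual chords cross $h_i$ and have a side port as their upper end.

### 2.3 An upper bound by linear programming

We use two textbook facts [8, chapter 19]. A $0$–$1$ matrix whose ones are consecutive in each column is totally unimodular, and remains so when unit rows are appended. A linear program with a totally unimodular matrix, integer data and a finite optimum has integer optimal primal and dual solutions.

**Lemma 3.** *There is a multicut with at most $K^*$ edges. Hence every multiflow has value at most $K^*c$.*

*Proof.* Consider the program
$$\max\Big\{\sum_k x_k\;:\;0\le x_k\le 1\text{ for all }k,\quad\sum_{k:\ (s_k,t_k)\text{ crosses }v_j}x_k\le m\text{ for all }j\Big\}. \tag{3}$$
Each net crosses consecutive strips, so the matrix is totally unimodular and the optimum is $K^*$. The dual provides integers $w_k,y_j\ge0$ such that
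$$\sum_k w_k+m\sum_j y_j=K^*,\qquad w_k+\sum_{j:\ (s_k,t_k)\text{ crosses }v_j}y_j\ge1\ \text{ for all }k.$$
Take the edge at $s_k$ whenever $w_k\ge1$, and the $m$ edges of $v_j$ whenever $y_j\ge1$. These edges separate every net, and there are at most $K^*$ of them. $\square$

## 3 Solving MaxIMFUG and MinMCUG

A *permutation* is a set of $n$ chords that match the top ports with the bottom ports. Thus $\mathcal N$ is a permutation exactly when $K=n$ and no net has both terminals at the top or both at the bottom.

**Theorem 1 (Bentz, Costa and Roupin).** *In a two-sided grid with uniform capacity $c\ge2$, the optimum of* MaxIMFUG *is $Kc-1$ when*
$$\mathcal N\text{ is a permutation},\qquad c\text{ is odd},\qquad d\le m\le\Big\lceil\frac{dc}{c-1}\Big\rceil-1, \tag{4}$$
*and it is $K^*c$ in every other case.*

The proof has two cases, one for each of the next two lemmas.

**Lemma 4.** *Let $c\ge2$, and let $S\subseteq\mathcal N$ have density at most $m$. If $S$ is not a permutation, then $cS$ is routable.*

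*Proof.* Complete $cS$ along the standard order. By (a), at most $mc+1$ chords cross each vertical strip.

Count the chords crossing $h_i$ by their upper ends. Since $S$ is not a permutation, some top port is not joined to a bottom port in $S$. That port contributes at most one chord, a virtual one. Every other top port contributes at most $c$. By (b), the side ports contribute at most two in all. The total is at most
$$1+(n-1)c+2\le nc+1,$$
because $c\ge2$. Lemma 2 applies with $b=c$. $\square$

**Lemma 5.** *Let $c\ge1$ and $b=2\lfloor c/2\rfloor$. Let $P$ be a permutation of density $d_P\le m$.*

1. *$cP$ is routable if and only if $d_P\,c\le mb$.*
2. *$cP$ minus one copy of the chord at $T_1$ is routable.*

*Proof.* If $d_Pc\le mb$, add $b/2$ loops at each side port of $cP$. Exactly $nc$ chords cross each horizontal strip, so lemma 2 applies.

Conversely, suppose that $cP$ is routed by paths. All $nc$ paths run from top to bottom, so every vertical edge, pendant or not, has load exactly $c$. At a vertex that is not a port, the four incident loads have an even sum. The two horizontal loads there consequently have the same parity. The edge at $L_i$ has load zero, so every edge of line $i$ has an even load, which is at most $b$. A vertical strip crossed by $d_P$ chords of $P$ now gives $d_Pc\le mb$.

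For the second statement, delete the chord, move $T_1$ to the head of the standard order, and complete along this new order. The ports to the left of $v_j$ still form an initial segment, so at most $mc+1$ chords cross $v_j$. The ports $T_2,\dots,T_n$ are not odd. Every odd port above $h_i$ therefore lies in the initial segment $T_1,L_1,\dots,L_i$ or in the final segment $R_i,\dots,R_1$. By (2), at most $(nc-1)+2$ chords cross $h_i$. Lemma 2 applies, with degree $c$ at the side ports. $\square$

*Proof of theorem 1.* By lemma 3, the optimum is at most $K^*c$. Let $S$ be a set of $K^*$ nets of density at most $m$.

If $S$ is not a permutation, then (4) fails, since (4) forces $S=\mathcal N$. Lemma 4 gives a multiflow of value $K^*c$.

If $S$ is a permutation, then $S=\mathcal N$, $K^*=K=n$ and $d\le m$. No net carries more than $c$ units, so the value $Kc$ is reached exactly when $c\mathcal N$ is routable. By lemma 5, the optimum is $Kc-1$ if $dc>2m\lfloor c/2\rfloor$, and $Kc$ otherwise. For even $c$, this inequality is false because $d\le m$. For odd $c$, it reads $m<dc/(c-1)$, which is the last inequality of (4). $\square$

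**Corollary 1.** *In a two-sided grid with uniform capacity $c\ge1$, the optimum of* MinMCUG *is $K^*c$.*

*Proof.* Whether a set of edges is a multicut does not depend on $c$. With capacity $2$, theorem 1 gives a multiflow of value $2K^*$, so every multicut has at least $K^*$ edges. Lemma 3 attains this bound. $\square$

## 4 Solving MaxEDP

In this section $c=1$. A net is *straight* if it has the form $T_jB_j$. A *border chord* joins two distinct ports, not both side ports, that lie both in $\{L_1,T_1,\dots,T_n,R_1\}$ or both in $\{L_m,B_1,\dots,B_n,R_m\}$. The next statement is a form of Frank's characterization, as quoted in [1, theorem 2].

**Proposition 1.** *Let $c=1$. A set $S\subseteq\mathcal N$ is routable if and only if all its nets are straight, or there is a border chord $f$, possibly in $S$, such that $S\cup\{f\}$ is a matching of density at most $m$.*

*Proof.* Straight nets are routed along their columns. Given $f$, assume by symmetry that it is on the upper border, and complete $S\cup\{f\}$ along the standard order. By (a), at most $m+1$ chords cross each vertical strip. The chord $f$ occupies a top port and crosses no horizontal strip. So by (b), at most $(n-1)+2$ chords cross each horizontal strip, and lemma 2 applies.

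Conversely, route $S$ by paths. The unused edges form a graph whose vertices of odd degree are the ports not covered by $S$. This graph contains edge disjoint paths joining those ports in pairs. Hence $S$ extends to a routable perfect matching $H$ of $Z$, necessarily of density at most $m$.

If $H$ contains a permutation, that permutation contains $S$ and has density zero by lemma 5. All the nets of $S$ are then straight. Otherwise, some chord of $H$ joins a top port to a top port or a side port. If it has an end $L_i$ or $R_i$, replace that end by $L_1$ or $R_1$ respectively. This does not change the vertical strips it crosses, and gives the required chord $f$. $\square$

**Corollary 2.** *In a two-sided grid, the optimum of* MaxEDP *is $K^*$ or $K^*-1$. An optimal set of nets can be found from $O(n^2)$ linear programs of the form (3).*

*Proof.* Lemma 3 gives the upper bound. For the lower bound, take $K^*$ nets of density at most $m$ and discard the net at $T_1$, if there is one. Proposition 1 applies with $f=L_1T_1$, which crosses no vertical strip.

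To find an optimal set, treat each border chord $f$ in turn. Delete from (3) the nets that share an end with $f$, and replace $m$ by $m-1$ on the strips crossed by $f$. Take an integer optimal solution, and add $f$ to it if $f$ is a net. By proposition 1, a largest set among these and the set of straight nets is optimal. $\square$

## 5 Algorithmic aspects

Program (3) and its dual give the set $S$ of section 3 and a minimum multicut. The paths come from the proof of lemma 1, which performs $O(c(m+n)^3)$ exchanges.

Large capacities reduce to small ones. For even $c$, take $c/2$ copies of an optimal multiflow for capacity $2$. For odd $c>m$, the inequalities in (4) are equivalent to $d=m$, which does not involve $c$. Let $c'$ be the odd number in $\{m+1,m+2\}$. By theorem 1, an optimal multiflow for capacity $c'$, together with $(c-c')/2$ copies of one for capacity $2$, is optimal for capacity $c$.

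In two-sided grids, both problems are therefore solved, paths included, in time polynomial in $m$, $n$ and $\log c$. Faster procedures for selecting the nets and the multicut are given in [1, section 6].

## 6 Conclusion

The optimal values of MaxIMFUG and MinMCUG in two-sided uniform grids follow from one exchange lemma, one pairing rule and the integrality of an interval packing program. The proof also explains the exceptional family (4). A fully routed permutation saturates every vertical edge, which forces every horizontal load to be even. When $c$ is odd, one unit of each horizontal edge is then unusable. For any other set of nets of density at most $m$, and any $c\ge2$, the horizontal strips have room for the virtual chords.

## A Proof of lemma 1

**Lemma 1.** *Let $A$ and $H$ be demand graphs with the same degree at every port, such that $\delta_H(I)\le\delta_A(I)$ for every arc $I$. If $A$ is routable, then so is $H$.*

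*Proof.* Put $\sigma(I)=e_H(I)-e_A(I)$. By (1), $\sigma(I)=\sigma(Z\setminus I)\ge0$ for every arc $I$. We use induction on the sum of $\sigma$ over all arcs, and we may assume that $A\ne H$.

Set aside the chords common to $A$ and $H$, with multiplicity. Colour the remaining chords of $A$ *red* and those of $H$ *blue*. Every port has equal red and blue degrees, and no red chord has the same ends as a blue one. Moreover, $\sigma(I)$ is the number of blue chords inside $I$ minus the number of red ones.

*A first red chord.* Let $[p,q]$, read clockwise, be a shortest arc that contains a coloured chord; possibly $p=q$. All coloured chords inside it have ends $p$ and $q$, and they are blue since $\sigma([p,q])\ge0$. So $p$ has red chords, and they all leave $[p,q]$. Fix one whose other end comes first clockwise after $q$. Number the ports $0,1,\dots,N-1$ clockwise from that other end. Then $0<p\le q$, the fixed chord is $\{0,p\}$, and
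$$\text{every red chord at }p\text{ has its other end in }[0,p-1]. \tag{5}$$

Call a chord $\{a,u\}$ *covering* if $a\le p$ and $q\le u$. Let $1\le x\le p$ and $q\le y\le N-1$. A coloured chord inside $[x,y]$ is covering, or lies inside $[x,q-1]$, or lies inside $[p+1,y]$. These cases exclude one another, since no coloured chord lies inside $[p+1,q-1]$. The blue chord $\{p,q\}$ is covering. Hence, if no red chord inside $[x,y]$ is covering, then
$$\sigma([x,y])\ \ge\ 1+\sigma([x,q-1])+\sigma([p+1,y])\ \ge\ 1. \tag{6}$$

*A second red chord.* Some red chord other than the fixed one is covering.

- If $p=q$, then $p$ has a blue loop, so it has a second red chord, which is covering.
- If $p<q$, there are no coloured loops, by the choice of $[p,q]$. Thus $\sigma([1,N-1])=\sigma(\{0\})=0$, and by (6) some red chord inside $[1,N-1]$ is covering.

Among the covering red chords other than the fixed one, choose $\{a,u\}$ with $a$ largest. By (5), we have $0\le a<p\le u$.

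*The exchange.* Route $A$ by paths. The paths for $\{0,p\}$ and $\{a,u\}$ have a common vertex: either they share an end, or their four ends alternate around the outer face. Exchanging their tails at that vertex gives walks for $\{0,a\}$ and $\{p,u\}$ and changes no load. So the demand graph $A'$ obtained from $A$ by this replacement is routable, and it has the same degrees as $A$.

It remains to compare $A'$ with $H$. Up to complementation, every nonempty proper arc is an interval $[x,y]$ with $1\le x\le y\le N-1$. Such an interval contains neither $\{0,p\}$ nor $\{0,a\}$, and if it contains $\{a,u\}$ then it contains $\{p,u\}$. Thus $\sigma([x,y])$ drops by one when $a<x\le p$ and $u\le y$, and is unchanged otherwise.

When it drops, the maximality of $a$ shows that no red chord inside $[x,y]$ was covering, so $\sigma([x,y])$ was at least $1$ by (6). Hence $A'$ and $H$ satisfy the hypotheses of the lemma. The sum of $\sigma$ has decreased, since $\sigma([p,u])$ has dropped. By induction, $H$ is routable. $\square$
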